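# Minimax rates and optimal oracle inequalities for quantile losses with no assumption on the output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Cottet and Lecué bounded the error of regularized procedures
$$\hat t\in\operatorname*{argmin}_{t\in F}\Big(\frac1N\sum_{i=1}^N\ell(\langle t,X_i\rangle,Y_i)+\lambda\|t\|\Big)$$
for Lipschitz losses, assuming a Bernstein condition and nothing else on the output. We study how far such bounds can be improved for quantile losses and isotropic designs in $\mathbb R^p$. The Bernstein condition is imposed on a Euclidean ball, with a large enough constant. Here we give the rates for Bernstein exponent one; the paper treats every exponent.

Let $N$ be large, $p\ge N^3$ and $s\log p\le N$, and let the oracle lie in the unit ball within distance $\delta\le1$ of an $s$-sparse vector. The minimax squared error is of order $s\log p/N+\delta^{4/3}$ for the Gaussian design, and $s\log p/N+\delta$ over subgaussian designs. With a bounded conditional density the last term would be $\delta^2$. Over the unit $\ell_q$ ball, $1\le q<2$, the usual exponent $(2-q)/2$ of $\log p/N$ becomes $(2-q)/(1+q)$ and $(2-q)/(2q)$ respectively. The quantile LASSO attains all these rates.

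Over subgaussian designs we also show that the norm dependent bound of Alquier, Cottet and Lecué is minimax up to logarithms for every symmetric norm, when $p$ is a large constant multiple of $N$.

## 1 Introduction

Alquier, Cottet and Lecué [1] analysed regularized empirical risk minimizers (RERM) for an arbitrary Lipschitz loss and an arbitrary norm. They assume no model for the output $Y$, only that the risk grows around its minimizer. For sparse vectors they recover the rates of regression with independent Gaussian noise. Chinot, Lecué and Lerasle [8] sharpened the theory for convex losses. In the subgaussian framework, both papers measure complexity by Gaussian mean widths.

One may therefore hope that dropping all assumptions on $Y$ is free for every norm. The quadratic loss supports this hope. There the mean width is needed for bounds at exponentially high confidence [11]. At constant confidence, Mendelson [15] showed that it can be replaced by the smaller local entropy, which governs the Gaussian noise model [20]. His result needs only a noise that is orthogonal to the span of the class and has a few moments.

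We show that this fails for quantile losses, and we compute the price. Coefficients of the oracle that are too small to be detected can move its largest coefficient by far more than their total Euclidean norm. The size of the effect depends on the design. We obtain matching upper and lower bounds for the Gaussian design and for the class of subgaussian designs.

**Mathematical background and notations.** We observe $N$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ with law $P$, and $P_N$ is the empirical measure. The design is always isotropic: $\mathbb E\langle t,X\rangle^2=\|t\|_2^2$. It is called *Gaussian* if $X\sim\mathcal N(0,I_p)$, and *subgaussian* if $\mathbb E e^{\langle t,X\rangle}\le e^{\|t\|_2^2}$ for all $t$.

Let $B_q$ be the unit ball of $\ell_q^p$ and let $F=3B_2$. The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz. Put
$$\ell_t(x,y)=\ell(\langle t,x\rangle,y),\qquad R(t)=P(\ell_t-\ell_0),\qquad \mathcal E(t)=R(t)-R(t^*),$$
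where the oracle $t^*$ minimizes $R$ on $F$.

**Assumption 1.1 (Bernstein condition).** We have $t^*\in B_2$ and $\|t-t^*\|_2^{2\kappa}\le A\,\mathcal E(t)$ for all $t\in F$, where $\kappa\ge1$.

In particular $t^*$ minimizes $R$ over all of $\mathbb R^p$.

For minimax statements, $\ell(y',y)=\rho_\tau(y-y')$ is the quantile loss of any level $\tau\in(0,1)$, with $\rho_\tau(z)=z(\tau-I(z\le0))$. We then take $A\ge A_0(\kappa)$, a constant fixed in Section 7.1. For $\Theta\subset B_2$, let $\mathcal P_G(\Theta)$ be the set of laws with Gaussian design that satisfy Assumption 1.1 and have $t^*\in\Theta$. Define $\mathcal P_{sg}(\Theta)$ in the same way with subgaussian designs. The minimax risks are
$$\mathfrak M_\bullet(\Theta)=\inf_{\hat t}\sup_{P\in\mathcal P_\bullet(\Theta)}\mathbb E\|\hat t-t^*\|_2^2,\qquad \bullet\in\{G,sg\},$$
where the infimum is over all estimators.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$ and $A$, unless stated otherwise. We write $N_0$ for a large absolute constant.

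**Proof of Concept.** The quantile LASSO is
$$\hat t_L\in\operatorname*{argmin}_{t\in F}\Big(\frac1N\sum_{i=1}^N\rho_\tau(Y_i-\langle t,X_i\rangle)+12\sqrt{\frac{\log p}{N}}\,\|t\|_1\Big).\tag{1}$$
The following statement is a special case of Theorem 3.2.

**Theorem 1.1.** *Let $\kappa=1$, $1\le q<2$, $N\ge N_0$ and $N^3\le p\le e^N$. Then*
$$\mathfrak M_G(B_q)\asymp\Big(\frac{\log p}{N}\Big)^{\frac{2-q}{1+q}},\qquad \mathfrak M_{sg}(B_q)\asymp\Big(\frac{\log p}{N}\Big)^{\frac{2-q}{2q}},$$
*and $\hat t_L$ attains both rates. If the conditional density of $Y$ given $X$ is also bounded by a constant, the risk of $\hat t_L$ is at most of order $(\log p/N)^{(2-q)/2}$.*

The three exponents coincide at $q=1$, where they agree with the bound of [1]. They are distinct for every $q\in(1,2)$. For $q=3/2$ they are $1/4$ with a bounded density, $1/5$ for the Gaussian design and $1/6$ for subgaussian designs. For fixed $q>1$, the theorems of [1, 8] with the $\ell_q$ penalty give $p^{1-1/q}/\sqrt N$, which is polynomial in $p$.

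Other work on the quantile LASSO [4, 5, 13] models the conditional quantile, and the treatment of approximate sparsity in [5] assumes bounded densities. Under misspecification, the oracle and its omitted variable bias were described in [2]. Minimax rates over $\ell_q$ balls with $q\le1$ and Gaussian noise are in [17]. The closest lower bound that we know is that of Rakhlin, Sridharan and Tsybakov [16], discussed in Section 4.2. To our knowledge, the rates of Theorem 1.1 for $q>1$ are new for this problem.

Section 2 states an oracle inequality and two general lower bounds. Section 3 applies them to the quantile LASSO and Section 4 to other norms. Section 5 is a discussion, and the proofs follow it.

## 2 Theoretical Results

### 2.1 Applications of the main results: the strategy

Each application follows the same steps.

> 1. Approximate $t^*$ by a vector $t_0$ of small complexity and apply Theorem 2.1.
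> 2. Choose an admissible triple $(r,\delta,\eta)$, where $r^2$ is the target rate.
> 3. Find in $\Theta$ one direction of length $r$ and many directions of length $\delta$.
> 4. Apply Theorem 2.2 if the short directions are nearly orthogonal on average, and Theorem 2.3 if they are only separated.

### 2.2 The complexity parameter and the oracle inequality

Let $\Omega:F\to[0,\infty]$ be convex and lower semicontinuous, for example a multiple of a norm. Let $\hat t$ minimize $P_N\ell_t+\Omega(t)$ over $F$. Put $G=N^{-1}\sum_i\epsilon_iX_i$, where the $\epsilon_i$ are independent Rademacher variables.

**Definition 2.1.** For $t_0\in B_2$ with $\Omega(t_0)<\infty$, let
$$\mathrm{comp}(t_0)=\mathbb E\sup_{t\in F}\Big\{2\langle G,t-t_0\rangle-\frac{\Omega(t)-\Omega(t_0)}3-\frac{\|t-t_0\|_2^{2\kappa}}{4^{\kappa+1}A}\Big\}.$$

This is an offset Rademacher complexity in the sense of [12].

**Theorem 2.1.** *Let the loss be convex and 1-Lipschitz, let Assumption 1.1 hold, and let $t_0$ be as in Definition 2.1.*

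*(i) For every isotropic design, $\mathbb E\|\hat t-t^*\|_2^{2\kappa}\lesssim\mathrm{comp}(t_0)+\mathcal E(t_0)$, and $\mathcal E(t_0)\le\|t_0-t^*\|_2$.*

*(ii) For the Gaussian design,*
$$\mathbb E\|\hat t-t^*\|_2^{2\kappa}\lesssim\mathrm{comp}(t_0)+\|t_0-t^*\|_2^{4\kappa/(2\kappa+1)}.$$

Part (i) is of a standard type. Part (ii) is the new one, and its proof does not pass through the excess risk of $\hat t$.

**Remark 2.1.** Suppose that $R$ has a bounded Hessian. This holds for the logistic loss, and for a quantile loss when the conditional density is bounded. Since $\nabla R(t^*)=0$, the term $\mathcal E(t_0)$ is then at most of order $\|t_0-t^*\|_2^2$.

### 2.3 Admissible triples

Let $c_1=c_1(\kappa)\in(0,1]$ be the constant fixed in Section 7.1.

**Definition 2.2.** A triple $(r,\delta,\eta)$ is *admissible* for $\bullet=sg$ if
$$0<\delta\le r\le\tfrac12,\qquad 0<\eta\le\tfrac1{16},\qquad r^{2\kappa}\le c_1\eta\delta.$$
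It is admissible for $\bullet=G$ if moreover $\eta\le\delta/(2r)$.

For all $\beta\in(0,1]$ and $0<c\le c_1/16$, the following triples are admissible:
$$(r,\delta,\eta)=\begin{cases}\big(c\beta,\ c\beta^{\kappa+1/2},\ \beta^{\kappa-1/2}/16\big)&\text{for }\bullet=G,\\[2pt] \big(c\beta,\ c\beta^{2\kappa},\ 1/16\big)&\text{for }\bullet=sg.\end{cases}\tag{2}$$

**Assumption 2.1.** The triple $(r,\delta,\eta)$ is admissible for $\bullet$. There are a unit vector $u$ and a finite set $V$ of unit vectors orthogonal to $u$ such that $xru+y\delta v\in\Theta$ for all $x,y\in[0,1]$ and $v\in V$.

### 2.4 The lower bounds

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that, for $v,v'$ independent and uniform on $V$,*
$$\mathbb E\exp\big(9N\eta^2|\langle v,v'\rangle|\big)\le2.\tag{3}$$
*Then for every estimator there is $P\in\mathcal P_\bullet(\Theta)$ under which $|\langle\hat t-t^*,u\rangle|\ge r/8$ with probability at least $1/4$. Hence $\mathfrak M_\bullet(\Theta)\gtrsim r^2$.*

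The second bound loses a logarithm but needs only a packing.

**Theorem 2.3.** *Let Assumption 2.1 hold. Suppose that $|\langle v,v'\rangle|\le0.99$ for distinct $v,v'\in V$, and that*
$$\log|V|\ge2N\eta+2\log(4N).\tag{4}$$
*Then for every estimator there is $P\in\mathcal P_\bullet(\Theta)$ under which $|\langle\hat t-t^*,u\rangle|\gtrsim r/\sqrt{\log(4N)}$ with probability at least $1/4$. Hence $\mathfrak M_\bullet(\Theta)\gtrsim r^2/\log(4N)$.*

In each proof, all the laws have the same design. Knowing the distribution of $X$ therefore does not help.

The mechanism is as follows. On a fraction $\eta$ of the sample, $\langle u,X\rangle$ has size $\delta/r$ and $Y$ has size $\delta$. At the point $xru+y\delta v$, these observations contribute a multiple of $\eta\delta\sqrt{1+x^2+y^2}$ to the risk. The slope in $x$ decreases as $y$ grows. A hidden displacement $\delta v$ thus moves the oracle by order $r$ along $u$, provided $\eta\delta\gtrsim r^{2\kappa}$. A subgaussian design allows $\eta\asymp1$, whereas the Gaussian design forces $\eta\lesssim\delta/r$.

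## 3 Application to the quantile LASSO

### 3.1 Approximately sparse oracles

The sparsity dependent bounds of [1, 8] require $t^*$ to be close to a sparse vector in the regularization norm. We now determine what remains true when it is close only in $L_2$. Let $\Theta(s,\delta_0)$ be the set of $t\in B_2$ within Euclidean distance $\delta_0$ of an $s$-sparse vector.

**Theorem 3.1.** *Let $N\ge N_0$, $p\ge N^3$, $1\le s\le N/\log p$ and $0\le\delta_0\le1$. Then*
$$\mathfrak M_G(\Theta(s,\delta_0))\asymp\Big(\frac{s\log p}N\Big)^{\frac1{2\kappa-1}}+\delta_0^{\frac4{2\kappa+1}},\qquad \mathfrak M_{sg}(\Theta(s,\delta_0))\asymp\Big(\frac{s\log p}N\Big)^{\frac1{2\kappa-1}}+\delta_0^{\frac1\kappa}.$$
*The estimator (1) attains both rates.*

So no procedure improves either power of $\|t_0-t^*\|_2$ in Theorem 2.1.

### 3.2 Oracles in an $\ell_q$ ball

**Theorem 3.2.** *Let $N\ge N_0$, $p\ge N^3$, $1\le q<2$ and $\rho\ge1$. Suppose that $\psi:=\rho^q(\log p/N)^{1-q/2}\le1$. Then*
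$$\mathfrak M_G(\rho B_q\cap B_2)\asymp\psi^{\frac2{2\kappa-1+q}},\qquad \mathfrak M_{sg}(\rho B_q\cap B_2)\asymp\psi^{\frac1{\kappa q}},$$
*and the estimator (1) attains both rates. If $\kappa=1$ and the conditional density is bounded by a constant, its risk is at most of order $\psi$.*

The estimator (1) does not use $s,\delta_0,q,\rho,\kappa$ or $A$, so it adapts to all of them. Table 1 collects the case $\kappa=1$.

| | Bounded density (upper bound) | Any $Y$, Gaussian design | Any $Y$, subgaussian designs |
|---|---|---|---|
| Cost of an approximation error $\delta_0$ | $\delta_0^2$ | $\delta_0^{4/3}$ | $\delta_0$ |
| Rate on $\rho B_q\cap B_2$ | $\psi$ | $\psi^{2/(1+q)}$ | $\psi^{1/q}$ |

*Table 1: Squared estimation error under Assumption 1.1 with $\kappa=1$. The last two columns are minimax.*

## 4 Application to other norms

### 4.1 Symmetric norms

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it by $\|e_1\|=1$. Let $B$ be its unit ball and $w(B)$ the Gaussian mean width of $B$. When $\|t^*\|\le\rho$, the norm dependent bound of [1, Theorem 2.1] says that the RERM satisfies, with high probability,
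$$\|\hat t-t^*\|_2^2\lesssim\Big(\frac{\rho\,w(B)}{\sqrt N}\Big)^{1/\kappa}.\tag{5}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every symmetric norm, every $\rho\ge1$ and every $p\ge CN$,*
$$\mathfrak M_{sg}(\rho B\cap B_2)\gtrsim\frac1{\log(4N)}\min\Big(1,\frac{\rho\,w(B)}{\sqrt{p\log p}}\Big)^{1/\kappa}.$$

Take $p$ to be a large constant multiple of $N$. Then, whenever (5) is below the trivial bound 1, it can be improved by at most a factor of order $(\log N)^{3/2}$, whatever the symmetric norm.

### 4.2 Norms with polynomial entropy

Let $\mathsf N(K,\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover $K$.

**Theorem 4.2.** *Let $K\subset B_2$ be compact, convex and centrally symmetric, and let it contain a unit vector. Suppose that for some $\alpha>2$ and $\Gamma\ge1$,*
$$\Gamma^{-1}\varepsilon^{-\alpha}\le\log\mathsf N(K,\varepsilon)\le\Gamma\varepsilon^{-\alpha}\qquad\text{for }N^{-1/2}\le\varepsilon\le1/2.$$
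*For $N$ large enough in terms of $\alpha,\Gamma,\kappa$, and with constants that also depend on $\alpha$ and $\Gamma$,*
$$\frac{N^{-1/(\alpha\kappa)}}{\log N}\lesssim\mathfrak M_{sg}(K)\lesssim N^{-1/(\alpha\kappa)}.$$
*If $\kappa=1$, we also have*
$$\frac{N^{-4/(3\alpha+1)}}{\log N}\lesssim\mathfrak M_G(K)\lesssim N^{-4/(3\alpha+2)}.$$

With independent Gaussian noise, the minimax rate on $K$ is $N^{-2/(2+\alpha)}$ [20, 15]. The slower rate $N^{-1/\alpha}$ is the classical guarantee for empirical risk minimization on such classes [6]. Here it is, up to a logarithm, the minimax rate for every such $K$.

The exponent $1/\alpha$ also appears in [16], as the regret for the quadratic loss on particular classes when the regression function lies outside the class. In Theorem 4.2 the unconstrained minimizer over all linear predictors belongs to $K$. This is the situation in which the quadratic loss achieves the Gaussian noise rate [15].

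## 5 Discussion

The Bernstein condition bounds the curvature of the risk from below. For exactly sparse oracles and for $\ell_1$ balls, this suffices to obtain the usual rates. For the larger classes studied here, the lack of an upper bound on the curvature changes the minimax exponent. The Gaussian design and the class of subgaussian designs then have different exponents.

Our hard distributions are misspecified, as the framework of [1] permits. We make no claim about models in which the conditional quantile is exactly linear. We also leave open the gap between the two Gaussian exponents in Theorem 4.2, and whether the logarithm in Theorem 2.3 is needed.

## 6 Proof of Theorem 2.1

We compare $\hat t$ with the midpoint of $\hat t$ and $t_0$. Midpoint comparisons are also used in robust testing [3]. Here they make the approximation error act only on a thin wedge of design points.

**Lemma 6.1.** *Let $t\in F$, $t_0\in B_2$ and $m=(t+t_0)/2$. Put $D=\|t-t_0\|_2>0$ and $\delta=\|t_0-t^*\|_2$. Then*
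$$\frac{(D/2)^{2\kappa}}A\le R(t)-R(m)+\Delta$$
*holds with $\Delta=\mathcal E(t_0)$. For the Gaussian design it also holds with $\Delta=8\delta^2/D$.*

**Proof.** By convexity, $R(t)-R(m)\ge(\mathcal E(t)-\mathcal E(t_0))/2$. The triangle inequality, convexity of $x\mapsto x^{2\kappa}$ and Assumption 1.1 give $(D/2)^{2\kappa}/A\le(\mathcal E(t)+\mathcal E(t_0))/2$. This proves the first claim.

For the second, put
$$h=\frac{t-t_0}2,\qquad H=\langle h,X\rangle,\qquad e=\langle t_0-t^*,X\rangle,\qquad \phi(x)=\ell(\langle t^*,X\rangle+x,Y).$$
Then $\ell_t-\ell_m=\phi(e+2H)-\phi(e+H)$.

Since $\phi$ is convex, the increment $\phi(x+H)-\phi(x)$ does not decrease when $x$ moves in the direction of $H$. If $|e|\le|H|$, then $e+H$ is zero or has the sign of $H$, so $\ell_t-\ell_m\ge\phi(H)-\phi(0)$. Otherwise the two sides differ by at most $2|H|$. Therefore
$$R(t)-R(m)\ge\mathcal E(t^*+h)-2\,\mathbb E\big[|H|\,I(|H|<|e|)\big].$$
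As $\|h\|_2\le2$, we have $t^*+h\in F$, so $\mathcal E(t^*+h)\ge(D/2)^{2\kappa}/A$.

It remains to bound the last term. If $\delta>D/4$, it is at most $2\mathbb E|e|\le2\delta\le8\delta^2/D$.

If $\delta\le D/4$, write $e=\mu H+e'$, where $|\mu|\le1/2$ and $e'$ is independent of $H$ with variance at most $\delta^2$. Then $|H|<|e|$ implies $|H|<2|e'|$. The density of $H$ is at most $1/D$, so $\mathbb E[|H|I(|H|<a)]\le a^2/D$ for all $a>0$. Conditioning on $e'$ gives the bound $8\delta^2/D$. ∎

We use the following contraction principle [14]. Suppose that $|f_i(t)-f_i(t')|\le|h_i(t)-h_i(t')|$ for all $i,t,t'$. Then, for any function $\pi$,
$$\mathbb E\sup_t\Big\{\sum_i\epsilon_if_i(t)-\pi(t)\Big\}\le\mathbb E\sup_t\Big\{\sum_i\epsilon_ih_i(t)-\pi(t)\Big\}.$$

**Proof of Theorem 2.1.** Put $\Omega_0=\Omega-\Omega(t_0)$ and $Z(t)=(P-P_N)(\ell_t-\ell_{t_0})$, and define
$$S_\pm=\sup_{t\in F}\Big\{\pm Z(t)-\frac{\Omega_0(t)}3-\frac{\|t-t_0\|_2^{2\kappa}}{4^{\kappa+1}A}\Big\}\ge0.$$
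Symmetrization and the contraction principle give $\mathbb ES_\pm\le\mathrm{comp}(t_0)$.

Use the notation of Lemma 6.1 with $t=\hat t$, and put $a=(D/2)^{2\kappa}/A$. The case $D=0$ is trivial. Convexity gives $\Omega_0(m)\le\Omega_0(\hat t)/2$, which is equivalent to
$$\Omega(\hat t)-\Omega(m)\ge\frac{\Omega_0(\hat t)+\Omega_0(m)}3.$$
The penalized empirical risk at $\hat t$ is at most its value at $m$. Hence
$$R(\hat t)-R(m)\le Z(\hat t)-Z(m)-\frac{\Omega_0(\hat t)+\Omega_0(m)}3\le S_++S_-+\frac a2.$$
Lemma 6.1 now gives $a/2\le S_++S_-+\Delta$.

For (i), take $\Delta=\mathcal E(t_0)$, and use $\|\hat t-t^*\|_2\le D+\delta$ and $\delta^{2\kappa}\le A\mathcal E(t_0)$. The bound $\mathcal E(t_0)\le\delta$ follows from the Lipschitz property and isotropy.

For (ii), take $\Delta=8\delta^2/D$. If $\Delta\le a/4$, then $a\le4(S_++S_-)$. Otherwise $D^{2\kappa+1}\lesssim\delta^2$. In both cases
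$$D^{2\kappa}\lesssim S_++S_-+\delta^{4\kappa/(2\kappa+1)}.$$
Since $\delta\le2$, we also have $\delta^{2\kappa}\lesssim\delta^{4\kappa/(2\kappa+1)}$. Take expectations to conclude. ∎

## 7 Proof of Theorem 2.2 and Theorem 2.3

We have $\rho_\tau(z)=|z|/2+(\tau-1/2)z$, and our designs are centered. Every quantile loss therefore has the same oracle as the absolute loss, and half its excess risk. We work with the absolute loss.

Both proofs use two fuzzy hypotheses [19]. Suppose that $\langle t^*,u\rangle$ takes one value on a first family of laws and another on a second, and that these values differ by $2d$. Suppose also that mixtures of the $N$-sample laws over the two families are within total variation $1/2$. Then every estimator satisfies $|\langle\hat t-t^*,u\rangle|\ge d$ with probability at least $1/4$ under one of the laws.

### 7.1 A family of distributions

Let $c_0=\sqrt{2/\pi}$ and $b=\delta/r\le1$. Write $X=X_0u+X'$, where $X'$ is standard Gaussian on $u^\perp$. Fix $v\in V$ and put $g=\langle v,X\rangle$.

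Let $\xi\sim\mathcal N(0,1)$, let $\sigma'$ be a fair sign, and let $Y_0$ have density proportional to $|y|^{2\kappa-2}e^{-y^2/2}$. We draw a label $J\in\{1,2,3\}$ and then $X_0$, so that $(J,X_0),X',\xi,\sigma',Y_0$ are independent. Last, we draw a sign $\sigma$ with the conditional mean given below.

* **$J=1$, with probability $1/2$.** Here $X_0\sim\mathcal N(0,1)$, the sign $\sigma$ is fair, and $Y=Y_0$.
* **$J=2$, with probability $\eta$.** Here $X_0=bz$ with $z\sim\mathcal N(0,1)$, and $\sigma$ has mean $\zeta=\zeta(z,g,\xi)\in[-1,1]$. We set $Y=\delta\xi$ if $\sigma=1$, and $Y=3\sigma'\|X\|_2$ otherwise.
* **$J=3$, with probability $1/2-\eta$.** Here $X_0\sim\nu$, the sign $\sigma$ has mean $a_0\,\mathrm{sign}(X_0)+a_1\,\mathrm{sign}(g)$, and $Y=3\sigma\|X\|_2$.

The function $\zeta$ and the numbers $a_0,a_1$, with $|a_0|+|a_1|\le1$, are chosen later. The pair $(X,Y)$ is a fixed function of $O=(J,X,\xi,\sigma',Y_0,\sigma)$. It is therefore enough to bound distances between laws of $O$. Let $Q$ be the law of $O$ when $\sigma$ is always fair.

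**The design.** For $\bullet=G$, define $\nu$ by
$$(\tfrac12-\eta)\,\nu=\tfrac12\,\mathcal N(0,1)-\eta\,\mathcal N(0,b^2).$$
This is a probability measure, because $\eta\le b/2$ and the density of $\mathcal N(0,b^2)$ is at most $1/b$ times that of $\mathcal N(0,1)$. With this choice $X\sim\mathcal N(0,I_p)$.

For $\bullet=sg$, let $\nu$ be centered Gaussian with variance $(1/2-\eta b^2)/(1/2-\eta)\in[1,2]$. Then $X$ is isotropic. It is a mixture of centered Gaussians with covariance at most $2I_p$, so it is subgaussian.

In both cases $\nu$ is symmetric and $m_\nu:=(1/2-\eta)\int|x|\,d\nu\ge c_0/4$.

**The risk.** Let $f(x)=\mathbb E|Y_0-xg|$. For $t\in F$ we have $|\langle t,X\rangle|\le3\|X\|_2$, so the loss is affine in $t$ when $Y=\pm3\|X\|_2$. Up to an additive constant, the risk on $F$ is
$$\Psi(t)+\frac\eta2\,\mathbb E\big[\zeta\,|\delta\xi-\langle t,X\rangle|\ \big|\ J=2\big]-\langle\theta,t\rangle,\tag{6}$$
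where
$$\Psi(t)=\frac{f(\|t\|_2)}2+\frac{\eta c_0}2\sqrt{\delta^2+b^2\langle t,u\rangle^2+\|t-\langle t,u\rangle u\|_2^2},\qquad \theta=a_0m_\nu u+a_1(\tfrac12-\eta)c_0v.$$

The function (6) is differentiable. It is the sum of $f(\|t\|_2)/2$ and the convex contributions of $J=2$ and $J=3$. By Lemma A.1, any stationary point in $B_2$ is the oracle, and Assumption 1.1 holds for the quantile loss with a constant $A_0(\kappa)$. This defines $A_0$.

**Reduction to a square.** Put $t(x,y)=xru+y\delta v$. At such a point the gradient of (6) lies in the span of $u$ and $v$. Indeed, the remaining component of $X$ is centered and independent of $(z,g,\xi)$. The first two terms of (6) equal $(\eta c_0\delta/2)(\Phi+\Lambda)(x,y)$, where
$$\Phi(x,y)=\sqrt{1+x^2+y^2}+\frac{f(\|t(x,y)\|_2)}{\eta c_0\delta},\qquad \Lambda(x,y)=\frac{\mathbb E[\zeta\,|xz+yg-\xi|]}{c_0}.$$
Neither function depends on $v$.

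On $[0,1]^2$, the second term of $\Phi$ is nondecreasing in $x$. By Lemma A.1, its gradient and Hessian have norm at most $C(\kappa)r^{2\kappa}/(\eta\delta)\le C(\kappa)c_1$. Fix $c_1$ so that this is at most $1/50$. Then $\nabla\Phi$ is bounded by 2 and is 2-Lipschitz on the square.

Both coordinates of $\nabla\Psi(t(x,y))$ are therefore at most $\eta c_0$ in absolute value. So for any $(x,y)\in[0,1]^2$ we can arrange $\theta=\nabla\Psi(t(x,y))$, with $a_0,a_1$ independent of $v$ and
$$|a_0|,|a_1|\le4\eta\le1/4.\tag{7}$$

### 7.2 Proof of Theorem 2.2

Take $\zeta=0$. Let $P_v$ be the law with $\theta=\nabla\Psi(t(1,1))$. Its oracle is $ru+\delta v$.

Let $P_0$ have the same $a_0$ and have $a_1=0$. We have
$$\partial_x\Phi(0,0)=0\le\partial_x\Phi(1,1)\le\frac1{\sqrt3}+\frac1{50}<\frac35\le\partial_x\Phi(3/4,0).$$
So some $x_0\in[0,3/4]$ satisfies $\partial_x\Phi(x_0,0)=\partial_x\Phi(1,1)$. Since $\partial_y\Phi(x_0,0)=0$, the oracle of $P_0$ is $x_0ru$. The $u$-coordinates of the two oracles differ by at least $r/4$.

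We finish with a second moment computation, as in sparse detection [10]. The likelihood ratio is
$$L_v=\frac{dP_v}{dP_0}=1+I(J=3)\,\frac{\sigma a_1\,\mathrm{sign}\langle v,X\rangle}{1+\sigma a_0\,\mathrm{sign}(X_0)}.$$
By (7),
$$0\le\mathbb E_0L_vL_{v'}=1+\frac{(1/2-\eta)a_1^2}{1-a_0^2}\cdot\frac2\pi\arcsin\langle v,v'\rangle\le1+9\eta^2|\langle v,v'\rangle|.$$
By (3), the $\chi^2$ divergence of $|V|^{-1}\sum_vP_v^{\otimes N}$ from $P_0^{\otimes N}$ is at most 1. Their total variation distance is thus at most $1/2$. ∎

### 7.3 Proof of Theorem 2.3

The presence of $v$ may now be detectable, so both hypotheses will contain it. They differ only by a rapid oscillation in the direction $v$. The near orthogonality of oscillations in different directions is familiar from computational lower bounds [9, 18].

**Moving the oracle.** The variables
$$W=\frac{z+g-\xi}{\sqrt3},\qquad U_1=\frac{z-g}{\sqrt2},\qquad U_2=\frac{z+g+2\xi}{\sqrt6}$$
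are independent standard Gaussians. Let $\omega=\sqrt{800\log(4N)}$ and
$$\zeta_v=\sin(\omega W)\,(\alpha_1\sin U_1+\alpha_2\sin U_2),\qquad|\alpha_1|+|\alpha_2|\le1.$$
For this choice of $\zeta$, we have $\nabla\Lambda(1,1)=c_0^{-1}\mathbb E[\zeta_v\,\mathrm{sign}(W)\,(z,g)]$. Expand $z$ and $g$ in $W,U_1,U_2$, and use $\mathbb E\sin U_j=0$ and $\mathbb E\,U_j\sin U_j=e^{-1/2}$. This gives
$$\nabla\Lambda(1,1)=\frac{\mathbb E\sin(\omega|W|)}{c_0\sqrt e}\Big(\frac{\alpha_1}{\sqrt2}+\frac{\alpha_2}{\sqrt6},\ -\frac{\alpha_1}{\sqrt2}+\frac{\alpha_2}{\sqrt6}\Big).$$

Let $\varphi$ be the standard normal density, so that $\int_0^\infty|\varphi''|<1/2$. Two integrations by parts give
$$\mathbb E\sin(\omega|W|)=\frac{c_0}\omega-\frac2{\omega^2}\int_0^\infty\sin(\omega x)\varphi''(x)\,dx\ge\frac{c_0}{2\omega}.$$
Hence, for an absolute constant $c_2\in(0,1)$, every vector of norm at most $2c_2/\omega$ equals $\nabla\Lambda(1,1)$ for some allowed $(\alpha_1,\alpha_2)$.

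Put $x_0=1-c_2/\omega$. Since $\nabla\Phi$ is 2-Lipschitz, we can choose $\alpha_1,\alpha_2$ so that
$$\nabla\Lambda(1,1)=\nabla\Phi(x_0,1)-\nabla\Phi(1,1).$$
Take $\theta=\nabla\Psi(t(x_0,1))$. Let $P_{0,v}$ be the law with $\zeta=0$, and $P_{1,v}$ the law with $\zeta=\zeta_v$. Their oracles are $t(x_0,1)$ and $t(1,1)$. The $u$-coordinates differ by $c_2r/\omega$.

**Near orthogonality.** For fixed $z$ and $\xi$, the function $\zeta_v$ is a linear combination of exponentials $e^{ikg}$. The absolute values of the coefficients sum to at most 1, and every frequency satisfies $|k|\ge\omega/\sqrt3-1/\sqrt2\ge\omega/2$.

Let $v'\ne v$ and $g'=\langle v',X\rangle$. For two such frequencies,
$$\big|\mathbb Ee^{i(kg+k'g')}\big|\le e^{-0.01(k^2+k'^2)/2}\le e^{-\omega^2/400}=(4N)^{-2}.$$
Let $L_{j,v}=dP_{j,v}/dQ$ and $D_v=L_{1,v}-L_{0,v}=I(J=2)\,\sigma\zeta_v$. We conclude that $|\mathbb E_QD_vD_{v'}|\le(4N)^{-2}$ for $v\neq v'$. Also $\mathbb E_QD_v^2\le1$, and by (7),
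$$\mathbb E_QL_{j,v}^2\le1+\eta+\frac{a_0^2+a_1^2}2\le1+2\eta.$$

**Changing one observation at a time.** Write $\mathrm{av}_v$ for the average over $V$. With respect to $Q^{\otimes N}$, the densities of the two mixtures differ by
$$\sum_{i=1}^N\mathrm{av}_v\,M_{i,v}D_v(O_i),\qquad M_{i,v}=\prod_{k<i}L_{1,v}(O_k)\prod_{k>i}L_{0,v}(O_k)\ge0.$$
Given $(O_k)_{k\ne i}$, the second moment of the $i$-th term is at most
$$|V|^{-1}\,\mathrm{av}_vM_{i,v}^2+(4N)^{-2}\big(\mathrm{av}_vM_{i,v}\big)^2.$$
Take square roots and integrate, using $\mathbb E_QM_{i,v}=1$ and $\mathbb E_QM_{i,v}^2\le e^{2N\eta}$. By (4), the $L_1$ norm of the $i$-th term is at most
$$\Big(\frac{e^{2N\eta}}{|V|}\Big)^{1/2}+\frac1{4N}\le\frac1{2N}.$$
The mixtures are therefore within total variation $1/4$. ∎

## 8 Proofs of Sections 3 and 4

We pass from moments of order $2\kappa$ to second moments by Jensen's inequality. Put $\varepsilon_N=\sqrt{\log p/N}$. In (2) we take $c=c_1/16$, except in Section 8.4.

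### 8.1 Proof of Theorem 3.1

**Upper bounds.** Let $t_0$ keep the $s$ largest coordinates of $t^*$. Lemma A.2 gives $\mathrm{comp}(t_0)\lesssim(s\varepsilon_N^2)^{\kappa/(2\kappa-1)}$. Apply Theorem 2.1.

**The approximation term.** For $\delta_0>0$, use (2) with $\beta=\delta_0^{2/(2\kappa+1)}$ if $\bullet=G$, and with $\beta=\delta_0^{1/(2\kappa)}$ if $\bullet=sg$. In both cases $\delta\le\delta_0$. Assumption 2.1 holds with $u=e_1$ and the set $V$ of Lemma A.3. Theorem 2.2 gives a lower bound of order $\beta^2$.

**The sparse term.** The sparse Varshamov–Gilbert bound (see [17]) provides a set $V$ of $s$-sparse unit vectors orthogonal to $e_1$, at mutual distance at least $1/2$, with $\log|V|\gtrsim s\log(p/s)\gtrsim s\log p$.

Use the law of Section 7.1 with $u=e_1$, $\eta=0$, $\nu=\mathcal N(0,1)$, $a_0=0$ and $a_1=f'(r)/c_0\le r^{2\kappa-1}$. The design is Gaussian, the oracle is $rv$, and Assumption 1.1 holds as before. The Kullback–Leibler divergence from $Q$ is at most $a_1^2/2$.

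By Fano's inequality, any guess of $v$ errs with probability at least $1-(Na_1^2/2+\log2)/\log|V|$. This is at least $1/2$ when $r^{4\kappa-2}$ is a small multiple of $s\varepsilon_N^2$. The minimax risk is then at least of order $r^2$, in both classes. ∎

### 8.2 Proof of Theorem 3.2

Let $\beta^2$ be the claimed rate. Note that $\varepsilon_N^2\le\varepsilon_N\le\psi\le1$.

**Upper bounds.** For $a\in(0,1]$, let $t_0$ keep the coordinates of $t^*$ whose absolute value exceeds $a\varepsilon_N$. Then
$$\varepsilon_N\|t_0\|_1\le\psi a^{1-q},\qquad\|t_0-t^*\|_2^2\le\psi a^{2-q}.$$
Lemma A.2 with $S=\emptyset$ gives $\mathrm{comp}(t_0)\lesssim\varepsilon_N+\psi a^{1-q}\lesssim\psi a^{1-q}$.

* For $\bullet=G$, take $a=\beta$. Then $\psi a^{1-q}=\beta^{2\kappa}$ and $\psi a^{2-q}=\beta^{2\kappa+1}$. Apply Theorem 2.1(ii).
* For $\bullet=sg$, take $a=\beta^{2\kappa}=\psi^{1/q}$. Then $\psi a^{1-q}=a$ and $\psi a^{2-q}=a^2$. Apply Theorem 2.1(i).
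* With a bounded density, take $a=1$ and use Theorem 2.1(i) with Remark 2.1.

**Lower bounds.** Use (2), $u=e_1$ and the $k$-sparse set $V$ of Lemma A.3.

For $\bullet=G$ we have $\beta^{2\kappa-1}\ge\psi\ge\varepsilon_N^2$, so $k\le2\beta^{2\kappa-1}/\varepsilon_N^2$. For $\bullet=sg$ we have $k\le2/\varepsilon_N^2$. In both cases,
$$\|\delta v\|_q^q\le\delta^qk^{1-q/2}\le2c^q\psi\,\varepsilon_N^{q-2}=2c^q\rho^q.$$
Thus $\|xru+y\delta v\|_q\le c+2c\rho\le\rho$, and Assumption 2.1 holds. Theorem 2.2 concludes the proof. ∎

### 8.3 Proof of Theorem 4.1

Let $\mathbf 1=(1,\dots,1)$ and let $\|\cdot\|_*$ be the dual norm. Averaging over permutations shows that $\|\mathbf 1\|_*=p/\|\mathbf 1\|$. Sign invariance gives $\|y\|_*\le\|y\|_\infty\|\mathbf 1\|_*$. Hence
$$w(B)\lesssim\frac{p\sqrt{\log p}}{\|\mathbf 1\|}.$$

Greedy selection and Hoeffding's inequality give a set $V\subset\{0\}\times\{\pm(p-1)^{-1/2}\}^{p-1}$ with $|\langle v,v'\rangle|\le0.99$ for $v\ne v'$ and $\log|V|\gtrsim p$. So (4) holds when $p\ge CN$. Each $v\in V$ satisfies $\|v\|\le2\|\mathbf 1\|/\sqrt p$.

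Use (2) with $\beta^{2\kappa}=\min(1,\rho\sqrt p/\|\mathbf 1\|)$ and $u=e_1$. Then $\|xru+y\delta v\|\le c+2c\rho\le\rho$. Apply Theorem 2.3. ∎

### 8.4 Proof of Theorem 4.2

**Upper bounds.** For $N^{-1/2}\le\varepsilon\le1/2$, choose a $2\varepsilon$-net $T\subset K$ with $|T|\le\mathsf N(K,\varepsilon)$. Let $\Omega$ be $0$ on the convex hull of $T$ and $+\infty$ elsewhere. Let $t_0\in T$ be nearest to $t^*$. Dudley's entropy bound gives
$$\mathrm{comp}(t_0)\le2\,\mathbb E\max_{t\in T}\langle G,t-t_0\rangle\lesssim\frac1{\sqrt N}\int_0^1\max(x,\varepsilon)^{-\alpha/2}dx\lesssim\frac{\varepsilon^{1-\alpha/2}}{\sqrt N}.$$
Apply Theorem 2.1(i) with $\varepsilon=N^{-1/\alpha}$, and Theorem 2.1(ii) with $\varepsilon=N^{-3/(3\alpha+2)}$.

**Lower bounds.** Use (2) with $\beta=N^{-1/(2\alpha\kappa)}$ for $\bullet=sg$, and with $\beta=N^{-2/(3\alpha+1)}$ for $\bullet=G$ and $\kappa=1$. In both cases $\delta^{-\alpha}=16c^{-\alpha}N\eta$.

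Let $u\in K$ be a unit vector, and take $V$ from Lemma A.4 with $\varepsilon=2\delta$. For $c$ small enough and then $N$ large enough, the lemma applies and (4) holds. The set $K$ is convex and contains $0$, $2ru$ and $2\delta V$, so Assumption 2.1 holds. Apply Theorem 2.3. ∎

## A Technical lemmas

**Lemma A.1.** *The function $f$ of Section 7.1 satisfies $f'(x)=c_0\big(x^2/(1+x^2)\big)^{\kappa-1/2}$ for $x\ge0$. Let $\tilde f(t)=f(\|t\|_2)$. On $F$, all eigenvalues of $\nabla^2\tilde f(t)$ are of order $\|t\|_2^{2\kappa-2}$. For $t,t+h\in F$,*
$$\tilde f(t+h)-\tilde f(t)-\langle\nabla\tilde f(t),h\rangle\gtrsim\|h\|_2^{2\kappa}.$$
*The constants depend only on $\kappa$.*

**Proof.** We have
$$f'(x)=\mathbb E[g\,\mathrm{sign}(xg-Y_0)]=c_0\,\mathbb Ee^{-Y_0^2/(2x^2)}=c_0(1+x^{-2})^{-(2\kappa-1)/2}.$$
At $\|t\|_2=x$, the eigenvalues of the Hessian are $f''(x)$ and $f'(x)/x$. Both are of order $x^{2\kappa-2}$ on $(0,3]$.

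By Taylor's formula, the remainder is at least of order $\|h\|_2^2\int_0^{1/2}\|t+ah\|_2^{2\kappa-2}da$. Finally, $\|t+ah\|_2\ge\|h\|_2/8$ for all $a$ outside an interval of length $1/4$. ∎

The next proof uses the distance to a scaled subdifferential, as in [7].

**Lemma A.2.** *Let the design be subgaussian, $p\ge2$ and $\Omega=12\varepsilon_N\|\cdot\|_1$. For every $S\subset\{1,\dots,p\}$,*
$$\mathrm{comp}(t_0)\lesssim\big((|S|+1)\varepsilon_N^2\big)^{\kappa/(2\kappa-1)}+\varepsilon_N\|(t_0)_{S^c}\|_1.$$

**Proof.** For $j\in S$, let $y_j=\mathrm{sign}(t_{0,j})$. For $j\notin S$, let $y_j$ be the projection of $G_j/(2\varepsilon_N)$ onto $[-1,1]$. Then
$$\|t\|_1-\|t_0\|_1\ge\langle y,t-t_0\rangle-2\|(t_0)_{S^c}\|_1.$$
Maximizing over $\|t-t_0\|_2$ shows that the supremum in Definition 2.1 is at most of order
$$\|G-2\varepsilon_Ny\|_2^{2\kappa/(2\kappa-1)}+\varepsilon_N\|(t_0)_{S^c}\|_1.$$

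We have $|G_j-2\varepsilon_Ny_j|\le(|G_j|-2\varepsilon_N)_++4\varepsilon_NI(j\in S)$. The tail bound $\mathbb P(|G_j|>x)\le2e^{-Nx^2/4}$ gives $\mathbb E(|G_j|-2\varepsilon_N)_+^2\le8/(Np)$. Hence $\mathbb E\|G-2\varepsilon_Ny\|_2^2\lesssim(|S|+1)\varepsilon_N^2$. Jensen's inequality finishes the proof, since $2\kappa/(2\kappa-1)\le2$. ∎

**Lemma A.3.** *Let $N\ge N_0$, $p\ge N^3$, $0<\eta\le1/16$ and $k=\lceil36N\eta^2/\log p\rceil$. There is a set $V$ of $k$-sparse unit vectors orthogonal to $e_1$ that satisfies (3).*

**Proof.** We have $k\le N\le p^{1/3}$. Take $k$ disjoint blocks in $\{2,\dots,p\}$, each of size $n\ge p/(2k)$. Let $V$ consist of the vectors with one entry $k^{-1/2}$ in each block and zeros elsewhere. Then $k\langle v,v'\rangle$ is binomial with parameters $k$ and $1/n$. So the left side of (3) is at most
$$(1+p^{1/4}/n)^k\le\exp(2k^2p^{-3/4})\le\exp(2p^{-1/12})\le2.\qquad∎$$

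**Lemma A.4.** *Let $K$ be as in Theorem 4.2 and let $u\in K$ be a unit vector. There are $c',\varepsilon_0>0$, depending only on $\alpha$ and $\Gamma$, with the following property. For $N^{-1/2}\le\varepsilon\le\varepsilon_0$, some set $V$ of unit vectors orthogonal to $u$ satisfies $\varepsilon V\subset K$, $|\langle v,v'\rangle|\le0.99$ for $v\neq v'$, and $\log|V|\ge c'\varepsilon^{-\alpha}$.*

**Proof.** Put $K'=K\cap u^\perp$. Let $n(\varepsilon)$ be the largest size of a set $V$ that satisfies all the conditions except the last. It is nonincreasing in $\varepsilon$.

Fix $x>0$ and a set that attains $n(x/4)$. Let $t\in K'$ satisfy $x/4\le\|t\|_2\le x$. By maximality, $|\langle t,v\rangle|>0.99\|t\|_2$ for some $v$ in the set. So $t$ lies within $0.15x$ of the segment $[-x,x]v$, and within $x/4$ of one of 11 equally spaced points on it. Therefore
$$\mathsf N(K'\cap xB_2,x/4)\le11\,n(x/4)+1.$$

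The part of $K'$ in any ball of radius $x$ lies in a translate of $2(K'\cap xB_2)$. Hence $\mathsf N(K',x/2)\le\mathsf N(K',x)\,(11\,n(x/4)+1)$. Iterating $j$ times gives
$$\log\mathsf N(K',2\varepsilon)\le\log\mathsf N(K,2^{j+1}\varepsilon)+j\log(11\,n(\varepsilon)+1).$$

Since $K\subset[-1,1]u+2K'$, we also have $\mathsf N(K,5\varepsilon)\le(1+1/\varepsilon)\,\mathsf N(K',2\varepsilon)$. Combining these bounds,
$$j\log(11\,n(\varepsilon)+1)\ge\big(\Gamma^{-1}5^{-\alpha}-\Gamma\,2^{-(j+1)\alpha}\big)\varepsilon^{-\alpha}-\log(1+1/\varepsilon).$$
Choose $j$ large, and then $\varepsilon_0$ small. ∎

## References

[1] P. Alquier, V. Cottet and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47, 2019. arXiv:1702.01402.

[2] J. Angrist, V. Chernozhukov and I. Fernández-Val. Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica* 74, 2006.

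[3] Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151, 2011.

[4] A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39, 2011.

[5] A. Belloni, V. Chernozhukov and K. Kato. Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *J. Amer. Statist. Assoc.* 114, 2019.

[6] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[7] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[8] G. Chinot, G. Lecué and M. Lerasle. Robust high dimensional learning for Lipschitz and convex losses. *J. Mach. Learn. Res.* 21, 2020.

[9] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

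[10] Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4, 2010.

[11] G. Lecué and S. Mendelson. Learning subgaussian classes: upper and minimax bounds. Technical report, 2013.

[12] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[13] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. arXiv:2007.07472.

[14] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4, 2003.

[15] S. Mendelson. "Local" vs. "global" parameters: breaking the Gaussian complexity barrier. *Ann. Statist.* 45, 2017.

[16] A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23, 2017.

[17] G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 2011.

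[18] O. Shamir. Distribution-specific hardness of learning neural networks. *J. Mach. Learn. Res.* 19, 2018.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
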